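# Minimax Time for 3-D Nonholonomic Source Seeking Without Position Measurement: Sharp Exponents for Polyak–Łojasiewicz Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how quickly a nonholonomic vehicle with bounded forward, pitch and yaw velocities can bring its sensor to the source of an unknown static field. The field has a Lipschitz gradient and satisfies the Polyak–Łojasiewicz inequality, with condition number $\kappa$. The region where the signal is at least its initial value lies within a known distance $D$. Measurements and actuation are exact, and the vehicle starts level, can reverse, and carries its sensor ahead of its center. With speed limit $V$, the optimal worst-case time in the plane is of order $D/V$. In three dimensions it is of order $\kappa^{1/4}D/V$ for deterministic controllers. For randomized controllers it is of order $\kappa^{1/6}D/V$ in expectation, up to a logarithmic factor. The upper bounds are achieved by hybrid controllers that need neither position measurement nor $\kappa$, and that end in a full stop with the sensor exactly at the source. The lower bounds hold even if the position and the gradient are measured.

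## I. Introduction

A vehicle searching for a leak or a vent can often measure only the signal strength at its sensor. Its position may be unavailable, and its endurance is limited. The designer therefore needs to know whether the vehicle reaches the source, whether it can stop there, and how long this must take.

Many control schemes address the first two questions. Cochran et al. [1] applied extremum seeking to a three-dimensional (3-D) vehicle with constant forward velocity. Matveev et al. [2] obtained nonlocal convergence in 3-D with a hybrid law, and Suttner and Krstic [3] treated torque inputs. Liu and Krstic [4] used stochastic excitation in place of periodic excitation. Ghods and Krstic [5] regulated the forward velocity to slow a planar vehicle near the source. Lin et al. [6] carried velocity regulation to 3-D and proved local exponential convergence to a small neighborhood of the source of a spherical quadratic field. They stressed that planar methods do not transfer directly to 3-D, and noted that their vehicle never stops completely. More recently, Wang and Sitaldin [7] bounded the number of moves of a scan-and-move scheme.

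Each of these works analyzes a particular controller. They leave open whether the 3-D task is intrinsically harder than the planar one, and whether random excitation can outperform every deterministic design. We answer both questions for the vehicle of [6]. We consider fields with a Lipschitz gradient that satisfy the Polyak–Łojasiewicz inequality and whose initial superlevel set lies within distance $D$. Such a field need not be concave or symmetric, but its only critical point is the source. The best earlier travel guarantee that we know for this class is the length bound $O(\kappa^{1/2}D)$ for the exact gradient flow; see [8].

Under exact measurement and actuation, we show that the optimal exponent of $\kappa$ is $0$ in the plane. In 3-D it is $1/4$ for deterministic controllers and $1/6$ for randomized ones. Hence every deterministic 3-D scheme loses a power of $\kappa$ against a suitable randomized one in the worst case. The reason is geometric. A planar vehicle can read the signal on a whole curve that separates the search region. In 3-D the separator is a surface, and a thin ridge of strong signal can pass between the scan lines.

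The closest mathematical work counts point queries in local optimization. Search by separators goes back to Llewellyn et al. [9], sampling followed by ascent to Aldous [10], and hidden paths in smooth functions to Vavasis [11]. Our deterministic scheme adapts the cut-and-flow method of Bubeck and Mikulincer [12]. Ou et al. [13] and Sun and Bao [14] proved that randomization reduces the query complexity of finding stationary points in fixed dimension at least three. They sample, take local steps and explore a component of good grid points, and they extend a hidden path adaptively against deterministic algorithms. Our arguments share these outlines. However, a vehicle pays for the distance between samples and reads whole curves at no extra cost, which changes both the exponents and the proofs. We sample random chords, enclose a superlevel set without filling it, and construct ridges that remain hidden from a continuous sensor path. Related effects of dimension occur in navigation among obstacles [15] and in blind search for extended targets [16].

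Section II states the problem and the main theorem and presents the control schemes. Section III proves their convergence, and Section IV removes the need to know $\kappa$. Section V proves the lower bounds. Two estimates are given in the appendices.

## II. Problem Description and Control Scheme

We first specify the vehicle, the fields and the admissible controllers, and then describe our schemes. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. Logarithms are to base 2.

### A. Problem Description

As in [1], [6], the vehicle center $r_c$, pitch $\alpha$, yaw $\theta$ and sensor position $r_s$ obey

$$\dot r_c=v e_v,\qquad \dot\alpha=\psi_\alpha,\qquad \dot\theta=\psi_\theta,\qquad r_s=r_c+Re_v, \tag{1}$$

where $R>0$ and $e_v=(\cos\alpha\cos\theta,\cos\alpha\sin\theta,\sin\alpha)$. We assume $\alpha(0)=0$, write $r_0=r_s(0)$, and impose the limits

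$$|v|\le V,\qquad R|\psi_\alpha|\le V,\qquad R|\psi_\theta|\le V. \tag{2}$$

The vectors $e_v$, $e_\alpha=\partial e_v/\partial\alpha$ and $e_\theta=(-\sin\theta,\cos\theta,0)$ are orthonormal, and

$$\dot r_s=ve_v+R\psi_\alpha e_\alpha+R\psi_\theta\cos\alpha\, e_\theta. \tag{3}$$

In particular, $|\dot r_s|\le 2V$.

The sensor reads $J=f(r_s)$. Let $P(p)=\{r:f(r)\ge f(p)\}$. For $\kappa\ge1$, the class $\mathcal F(\kappa,D)$ consists of the differentiable fields that have a unique maximizer $r^*$, with value $f^*$, and satisfy

$$|\nabla f(r)-\nabla f(r')|\le L|r-r'|, \tag{4}$$

$$|\nabla f(r)|^2\ge2\mu\,(f^*-f(r)), \tag{5}$$

$$P(r_0)\subset\{r:|r-r_0|\le D\} \tag{6}$$

for some $L,\mu>0$ with $L/\mu\le\kappa$. Here (5) is the Polyak–Łojasiewicz inequality. The spherical quadratic map of [6] has $\kappa=1$.

A *deterministic controller* is any rule that assigns inputs satisfying (2) to each field, subject to the following condition.

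*Locality.* If two fields agree outside a closed set, and the sensor does not meet that set during $[0,t]$ under one of them, then they produce the same motion on $[0,t]$.

This allows unlimited memory and computation, as well as measurement of the position and of $\nabla f(r_s)$. A *randomized controller* selects a deterministic one by means of a seed that is independent of the field. We assume that motions are jointly measurable in the seed and the parameters of the field.

Let $T_\varepsilon$ be the first time after which $|r_s-r^*|\le\varepsilon$ holds forever. Let $T_{\rm stop}\ge T_\varepsilon$ be the first time after which $r_s=r^*$ and all three inputs vanish forever.

**Theorem 1.** *Consider the vehicle (1)–(2) with $\alpha(0)=0$. Let $\kappa\ge1$, $D,R,V>0$ and $\varepsilon=D/2000$. All suprema are over $f\in\mathcal F(\kappa,D)$.*

*(a) For planar fields and $\alpha\equiv0$, some deterministic controller has $\sup T_{\rm stop}\le CD/V$. Every randomized controller has $\sup \mathbb E\,T_\varepsilon\ge cD/V$.*

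*(b) In 3-D, some deterministic controller has*
$$\sup T_{\rm stop}\le C\kappa^{1/4}D/V.$$
*Every deterministic controller has $\sup T_\varepsilon\ge c\kappa^{1/4}D/V$.*

*(c) In 3-D, some randomized controller has*
$$\sup\mathbb E\,T_{\rm stop}\le C\kappa^{1/6}(\log2\kappa)^{2/3}D/V.$$
*Every randomized controller has $\sup\mathbb E\,T_\varepsilon\ge c\kappa^{1/6}D/V$.*

*The controllers in the upper bounds use only $D$, $R$, $V$ and the reading $J$.*

### B. Control Scheme

The schemes consist of a steering layer and three procedures that generate a polygonal path for the sensor.

**Steering.** By integrating its own commands, the controller knows its pose relative to the unknown launch pose. All paths are planned in the launch frame. To move the sensor in a unit direction $e$, we set

$$v=\frac V2\,e\cdot e_v,\qquad \psi_\alpha=\frac V{2R}\,e\cdot e_\alpha,\qquad \psi_\theta=\frac{V}{2R\cos\alpha}\,e\cdot e_\theta. \tag{7}$$

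Whenever $\alpha$ reaches $\pm\pi/3$, the vehicle performs a *reset* at full rates. It pitches in place to $\mp\pi/3$, backs up by $R$, and pitches in place to $0$. It then resumes the path. At the end of the path all inputs are set to zero.

**Climb$(\ell)$.** This is a compass search [17]. Set $s=\ell$ and repeat the following round from the current point $p$.

1. Traverse the six coordinate segments of length $s$ from $p$, out and back. Their initial slopes give $G=\max_i|\partial_if(p)|$. If $G=0$, stop permanently.
2. If the best endpoint exceeds $f(p)$ by at least $sG/2$, move there and call the round a success. Otherwise halve $s$.
3. Return once the successful steps have total length at least $\ell$.

The other procedures use a guess $K\ge1$ for $\kappa$. We write Lift$(\delta)$ for Climb$(5\delta\sqrt K)$.

**Cut$(Q)$.** The argument is a cube of side $a$. Repeat the following round $\lceil\log K\rceil$ times, with $\delta$ equal to the current side length divided by $\lceil K^{1/4}\rceil$.

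1. Visit all vertices of the grids of spacing $\delta$ on the three squares that split $Q$ into octants.
2. Go to the best point among these vertices and the starting point of the round, and run Lift$(\delta)$.
3. Replace $Q$ by an octant nearest to the sensor.

After the last round, run Climb$(7a)$.

The deterministic scheme is Cut$(Q_0)$, where $Q_0$ is the cube of side $2D$ centered at $r_0$.

**Chord.** This is the randomized scheme. Write $Q_0=[0,a]^3$ with $a=2D$, and set

$$\lambda=\log 2K,\qquad m=\lceil K^{1/6}\lambda^{2/3}\rceil.$$

Let $N\ge2$ be the least power of two with $N\ge K^{1/3}\lambda^{-2/3}$. Divide $Q_0$ into closed *cells* of side $\delta=a/N$. The *dyadic cubes* are those obtained by repeatedly splitting $Q_0$ into octants, including $Q_0$ and the cells.

1. Traverse $m$ independent chords $\{(u+zb,z):0\le z\le a\}$, where $u$ and $b$ are independent and uniform on $[-a,2a]^2$ and $[-1,1]^2$. Go to the best point among $r_0$ and the points of these chords. Let $h$ be its value.
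2. Run Lift$(\delta)$, arriving at $p$. Call a cell *bright* if one of its vertices has value at least $(h+f(p))/2$.
3. Run Mark, defined below, on a cell containing $p$.
4. Go to the best point among $p$ and the vertices visited in Step 3, and run Lift$(\delta)$. Run Cut on a maximal full cube nearest to the sensor.

Initially no cell is marked. A dyadic cube of side $k\delta$ is *full* when it contains $k^2$ marked cells. To run *Mark* on a cell, mark it and let $Q$ be the largest full cube containing it. Tour the vertices of all cells that meet $\partial Q$, and return to the starting point. Whenever this tour finds a bright cell that lies in no full cube, interrupt the tour to run Mark on that cell.

Intuitively, a region that is better than all the chords must be hard to hit with a line. Such a region is cheap to enclose. The rule for full cubes keeps the vehicle from exploring its interior.

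**Remark 1.** The upper bounds concern the ideal model. They use exact readings and exact integration of the commands, and switching times may accumulate at $T_{\rm stop}$. We claim no robustness to noise or drift.

## III. Convergence of the Closed-loop System

We first reduce time to path length. While $|\alpha|\le\pi/3$, the law (7) satisfies (2) and gives $\dot r_s=Ve/2$ by (3). At a fixed yaw, the headings at pitches $\pi/3$ and $-\pi/3$ sum to the level heading. Thus a reset returns the sensor to the point where the reset began. It takes time $(\pi+1)R/V$, and it is preceded by at least $\pi R/3$ of progress along the path since the previous reset or the launch. A planned path of length $S$ therefore takes time at most

$$\Big(2+\frac{3(\pi+1)}{\pi}\Big)\frac SV\le\frac{6S}V. \tag{8}$$

We shall use two facts about $f\in\mathcal F(\kappa,D)$. First, if $f(p)\ge f(r_0)$, then $P(p)$ is connected and contains $r^*$. Indeed, the gradient ascent flow from any point of $P(p)$ stays in this compact set, and it converges to $r^*$ by (5).

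Second, if $A$ is a square or cube of side $\delta$, then

$$\max_Af\le\max_{\text{vertices of }A}f+\tfrac38L\delta^2. \tag{9}$$

This holds because $f(r)+\frac L2|r-q|^2$ is convex, where $q$ is the center of $A$.

**Proposition 1.** *Climb$(\ell)$ has path length at most $50\ell$. It either ends permanently at $r^*$, or returns after increasing $f$ by at least $\mu\ell^2/24$.*

*Proof.* The step sizes of the successful rounds sum to less than $2\ell$, and those of the other rounds sum to at most $2\ell$. A round costs $13s$ or $12s$, respectively. This gives the length bound.

Let $\Delta=f^*-f$. By (5), a success lowers $\Delta$ by at least $sG/2\ge s\sqrt{\mu\Delta/6}$. It therefore lowers $\sqrt\Delta$ by at least $s\sqrt{\mu/24}$. On return, $\sqrt\Delta$ has fallen by at least $\ell\sqrt{\mu/24}$, so $\Delta$ has fallen by at least $\mu\ell^2/24$.

If $G=0$, the sensor is at $r^*$. If there are infinitely many rounds, then $s\to0$ and infinitely many rounds fail. By (4), the best endpoint gains at least $sG-Ls^2/2$, so $G<Ls$ at each failure. Thus the path, which has finite length, ends at a critical point. This point is $r^*$. ∎

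In particular, if $K\ge\kappa$, then Lift$(\delta)$ either finishes the mission or increases $f$ by more than $L\delta^2$. In the following proofs we only need to continue in the second case.

**Proposition 2.** *Let $K\ge\kappa$. Suppose that the sensor is at $p$, that $f(p)\ge f(r_0)$, and that $P(p)$ lies in a cube $Q$ of side $a$. Then Cut$(Q)$ ends permanently at $r^*$ after a path of length at most $CaK^{1/4}$.*

*Proof.* Let $p'$ be the point reached by the lift in the first round. By (9), $f(p')$ exceeds $f$ on all three squares. The connected set $P(p')\subset P(p)$ misses these squares, so it lies in the octant containing $p'$. Thus the hypothesis is preserved from round to round.

In a cube of side $a'$, both the scan and the lift cost at most $Ca'K^{1/4}$. These costs form a geometric series. After the last round the side is at most $a/K$, so (4) gives

$$f^*-f\le\tfrac32L(a/K)^2\le\tfrac32\mu a^2<\mu(7a)^2/24.$$

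By Proposition 1, the final climb cannot return. ∎

**Proposition 3.** *Let $K\ge\kappa$. Then Chord ends permanently at $r^*$ on every run, and its expected path length is at most $CDK^{1/6}(\log2K)^{2/3}$.*

*Proof.* Step 2 gives $f(p)>h+L\delta^2$. By (9), every cell meeting $P(p)$ is bright.

Let $X$ be the final number of marked cells, with $X=0$ if Step 3 is not reached. No cell is marked inside a cube that is already full. Hence

$$\text{a dyadic cube of side }k\delta\text{ contains at most }k^2\text{ marked cells.} \tag{10}$$

Appendix A deduces from (10) that

$$\mathbb EX\le CN^2\log(2N)/m. \tag{11}$$

The tour of a cube begins at the moment the cube becomes full, so no cube is toured twice. Apart from its interruptions, the tour of a cube of side $k\delta$ costs at most $Ck^2\delta$. For each of the $\log 2N$ possible sides, the numbers $k^2$ of the full cubes sum to at most $X$. Thus Step 3 costs at most $C\delta X\log2N$. Moreover, every cube that is maximal among the full cubes at the end has been toured.

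We claim that the full cubes cover $P(p)$. Consider the cells meeting $P(p)$, at least one of which is marked. If some of them lie in no full cube, then, by connectedness, one such cell touches a maximal full cube. That cell is bright and was examined during the tour of this cube. It would have been marked, which is a contradiction.

Let $p'$ be the point reached by the lift in Step 4. By (9), $f(p')$ exceeds $f$ on the boundary of every maximal full cube. These cubes have disjoint interiors, so the connected set $P(p')\subset P(p)$ lies in one of them. Its side is at most $\delta\sqrt X$, and Proposition 2 applies.

Using (11), $\log2N\le C\lambda$ and $\mathbb E\sqrt X\le\sqrt{\mathbb EX}$, the expected length is at most

$$Ca\Big(m+\frac{\sqrt K}N+\frac{N\lambda^2}m+K^{1/4}\sqrt{\frac\lambda m}\Big).$$

The four terms account for the chords, the lifts, the tours and the final Cut. Since $N$ is within a constant factor of $K^{1/3}\lambda^{-2/3}$, each term is at most $CK^{1/6}\lambda^{2/3}$. ∎

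In the plane, neither a grid nor a guess $K$ is needed. Suppose that $P(p)$ lies in a square of side $a$. The sensor traverses the two midlines and goes to the best point among $p$ and the points of these lines. It then runs the planar version of Climb$(a)$, for which Proposition 1 still holds. If the climb returns, the signal strictly exceeds its maximum on the midlines, so the new superlevel set lies in one quadrant. The round costs at most $Ca$. Repeating it indefinitely gives squares shrinking to $r^*$ and a total length of at most $CD$. With (8), this proves the upper bound in Theorem 1(a).

## IV. Parameter Selection

It remains to choose $K$ without knowing $\kappa$. For either 3-D scheme, we make attempts with $K=2^j$, $j=0,1,2,\dots$, using fresh randomness each time. Let $B_j$ be four times the length bound in Proposition 2 or 3 for this $K$. An attempt is abandoned if it uses up the length $B_j$, or if its last climb returns. The sensor then goes straight back to $r_0$.

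By Proposition 1, a guess that is too small cannot make the vehicle stop at a wrong point. Attempt $j$ costs at most $2B_j$, and $2^{1/6}\le B_{j+1}/B_j\le2$. Put $j_0=\lceil\log\kappa\rceil$. Each attempt with $j\ge j_0$ succeeds surely for Cut, and with probability at least $3/4$ for Chord by Markov's inequality. The expected total length is therefore at most

$$2\sum_{j\le j_0}B_j+2\sum_{i\ge1}4^{-i}B_{j_0+i}\le CB_{j_0}.$$

Together with (8), this yields the remaining upper bounds of Theorem 1.

**Corollary 1.** *Under this selection rule, for every $\kappa\ge1$ and $f\in\mathcal F(\kappa,D)$, the deterministic scheme has $T_{\rm stop}\le C\kappa^{1/4}D/V$. The randomized scheme has $\mathbb E\,T_{\rm stop}\le C\kappa^{1/6}(\log2\kappa)^{2/3}D/V$.*

## V. Lower Bounds for Arbitrary Controllers

The field $-|r-r^*|^2$ with $|r^*-r_0|=D/2$ belongs to $\mathcal F(1,D)$ and forces $T_\varepsilon\ge(D/2-\varepsilon)/(2V)$. This proves the lower bound in Theorem 1(a), and those in (b) and (c) when $\kappa$ is bounded by an absolute constant. We may thus assume that $\kappa$ is large.

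Choose the origin and the units so that $r_0=0$, $D=34$ and $V=1/2$. This does not change $\kappa$. The sensor speed is now at most $1$, and $\varepsilon<1/40$. We write $r=(x,y,z)=(w,z)$.

### A. Fields with a Hidden Ridge

Let $0<\delta\le1/100$ and $0<\sigma\le1/10$. Take $w_0=0$, points $w_n=(x_n,y_n)\in[0,1]^2$, and heights $2\le z_1<\dots<z_M\le3-2\sigma$ such that

$$|x_n-x_{n-1}|\ge20\delta,\qquad |y_n-y_{n-1}|\ge20\delta,\qquad z_{n+1}-z_n\ge2\sigma+20\delta. \tag{12}$$

These data define a polygon, which we call a *staircase* with $M$ hops. It comes up the $z$-axis from $-\infty$. Hop $n$ starts at $(w_{n-1},z_n)$. It consists of a *$y$-edge* that changes $y$ to $y_n$, followed by an *$x$-edge* that changes $x$ to $x_n$. Both edges rise by $\sigma$ per unit of horizontal distance. A vertical edge then leads to the next hop, or to $+\infty$ if $n=M$.

Round each corner by a circular arc of radius $2\delta$, and call the resulting curve $\Gamma$. Let $d(r)$ be the distance from $r$ to the cone $\{|w|\le z\}$. Define

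$$f=-U+H(z)\varphi,\qquad U=\Psi(|z|)+\Psi(d),\qquad \varphi=\Big(1-\frac{\operatorname{dist}(r,\Gamma)^2}{\delta^2}\Big)_+^2. \tag{13}$$

Here $\Psi(0)=0$ and $\Psi'(s)=s+\min\{1,s/\delta\}$. The function $H$ vanishes for $z\le-2$. Its derivative is continuous, equals $5$ on $[-1,5]$, vanishes outside $[-2,6]$, and is affine on the two remaining intervals.

The background $-U$ does not depend on the staircase. Thus two such fields agree outside the closed $3\delta$-neighborhood of the parts where their staircases differ. The steady rise of the ridge rules out spurious critical points, as the following proposition shows. It is proved in Appendix B.

**Proposition 4.** *The field (13) has its source at $(w_M,4)$ and belongs to $\mathcal F(C\delta^{-2}\sigma^{-2},34)$.*

Both lower bounds make the ridge alternate between two sides of the region. We set

$$I_n=[0,\tfrac15],\quad Z_n=\{x\le\tfrac13\}\quad\text{for even }n,$$

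$$I_n=[\tfrac45,1],\quad Z_n=\{x\ge\tfrac23\}\quad\text{for odd }n,$$

and always take $x_n\in I_n$.

### B. Deterministic Controllers

We move the end of the ridge to the opposite side whenever the sensor approaches it, using only places that the sensor has never visited.

**Proposition 5.** *For every deterministic controller, some $f\in\mathcal F(\kappa,34)$ gives $T_\varepsilon\ge c\kappa^{1/4}$.*

*Proof.* Let $N\ge1000$ be a multiple of $100$. Put $\delta=\sigma=1/(100N)$ and $T=10^{-6}N$. In this proof, cell $(i,j,k)\in\mathbb Z^3$ is the closed cube of side $1/N$ centered at $(i,j,k)/N$.

We use staircases with $(x_n,y_n,z_n)=(i_n,j_n,k_n)/N$. Consecutive $i_n$ are distinct, consecutive $j_n$ are distinct, and $2N\le k_1<k_2<\dots<3N$. Then (12) holds, and the $3\delta$-neighborhood of each edge lies in the corresponding row or column of cells.

A set of cells is *untouched* if the sensor has not yet met any of its cells. An arc shorter than $1/N$ meets at most eight cells. Hence at most $8(TN+1)\le10^{-4}N^2$ cells are touched by time $T$. A *slab* consists of all cells with a given $j$, or with a given $k$. It is *light* if it has at most $N/100$ touched cells, and *heavy* otherwise. Up to time $T$, at most $N/100$ slabs of each type are heavy.

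We construct fields $f_n$ with $n$ hops and times $\tau_{n-1}\le T$ so that the following holds for the motion under $f_n$ at time $\tau_{n-1}$:

$(*)$ The sensor is in $Z_{n-1}$, the slab $j=j_n$ is light, and the row $(\cdot,j_n,k_n)$ and the column $(i_n,j_n,\cdot)$ are untouched.

This holds for $\tau_0=0$ and $(i_1,j_1,k_1)=(N,N,2N)$.

Given $f_n$, let $\tau_n$ be the first time after $\tau_{n-1}$ at which the sensor meets $Z_n$. No cell with $i/N\in I_n$ is met during $[\tau_{n-1},\tau_n]$. At time $\min\{\tau_n,T\}$, the cells $(i,j_n,k_n)$ with $i/N\in I_n$ are therefore still untouched. So are the current final column and all but at most $N/100$ of the columns $(i,j_n,\cdot)$ with $i/N\in I_n$.

If $\tau_n\le T$, make the following choices at time $\tau_n$.

1. Let $k_{n+1}$ be the least $k>k_n$ whose slab is light.
2. Choose $i_n$ anew, with $i_n/N\in I_n$, so that the column $(i_n,j_n,\cdot)$ and the row $(i_n,\cdot,k_{n+1})$ are untouched. At most $2N/100$ of the $N/5+1$ candidates are excluded.
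3. Choose $j_{n+1}\ne j_n$ in $\{0,\dots,N\}$ with a light slab and an untouched row $(\cdot,j_{n+1},k_{n+1})$. At most $2N/100+1$ candidates are excluded.
4. Choose $i_{n+1}$, with $i_{n+1}/N\in I_{n+1}$, so that the column $(i_{n+1},j_{n+1},\cdot)$ is untouched. At most $N/100$ candidates are excluded.

Since $\tau_n-\tau_{n-1}\ge1/3$, we have $n\le3T$. Heavy slabs stay heavy, so $k_{n+1}\le2N+n+N/100<3N$. These choices thus define a valid field $f_{n+1}$. It agrees with $f_n$ outside a closed union of untouched cells. By locality the motion on $[0,\tau_n]$ is unchanged, and $(*)$ holds for $n+1$.

Eventually $\tau_n>T$. We can then move the final column to any untouched column $(i,j_n,\cdot)$ with $i/N\in I_n$ without changing the motion on $[0,T]$. Two such columns are at least $1/5-1/100>1/6$ apart. For one of the resulting fields, $|r_s(T)-r^*|>1/12$, so $T_\varepsilon\ge T$.

By Proposition 4, all fields used have condition number at most $CN^4$. We can therefore take $N$ of order $\kappa^{1/4}$. ∎

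### C. Randomized Controllers

Against a randomized controller the field must be fixed in advance. We draw the staircase at random and show that the sensor is unlikely to find a later hop by accident.

**Proposition 6.** *For every randomized controller, some $f\in\mathcal F(\kappa,34)$ gives $\mathbb E\,T_\varepsilon\ge c\kappa^{1/6}$.*

*Proof.* Fix the seed. Let $M\ge3$ be odd, $\sigma=1/(8M)$ and $\delta=c_1/M^2$, where $c_1$ is a small absolute constant. Choose all coordinates independently, with $x_n,y_n$ uniform on $I_n$ and $z_n$ uniform on $2+\frac{n-1}M+[0,\frac1{2M}]$. This gives a valid staircase.

Let $\xi_n$ be the list of all coordinates with index at most $n$, except $x_n$. It determines the staircase up to the point where the $x$-edge of hop $n$ reaches $\{x\in I_n\}$. Let $W_n$ be the closed $3\delta$-neighborhood of the rest of the staircase. Let $\beta_n>0$ be the first time the sensor meets $W_n$. The times $\beta_n$ are nondecreasing in $n$. We need two observations.

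*(i) Two staircases with the same $\xi_n$ produce the same motion up to the smaller of their times $\beta_n$.*

Their fields agree outside the union of their sets $W_n$. By locality and continuity, the motions agree until the first of them meets this union. At that time one of the two motions meets its own set $W_n$.

*(ii) Given $\xi_n$, a fixed arc of length at most $1/10$ that avoids $Z_n$ meets $W_n$ with probability at most $CM\delta$.*

The rest of hop $n$, the following vertical edge and the next $y$-edge lie in $\{x\in I_n\}$. Their $3\delta$-neighborhoods lie in $Z_n$, so they can be ignored. Consider the probability that a later edge passes within $4\delta$ of a fixed point.

For an $x$-edge or a $y$-edge, one unconditioned horizontal coordinate must lie in an interval of length $8\delta$. Given all horizontal coordinates, the height of its hop must also lie in an interval of length $10\delta$. The probability is at most $CM\delta^2$. For a vertical edge, two horizontal coordinates are restricted, and the probability is at most $C\delta^2$. Only a bounded number of edges can come near a given height. Covering the arc by $C/\delta$ balls of radius $\delta$ proves (ii).

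Now let $G_s=\{\beta_{2s+1}>s/10\}$ for $0\le s\le(M-1)/2$. The event $G_0$ is sure. We claim that

$$\mathbb P(G_{s-1}\setminus G_s)\le CM\delta. \tag{14}$$

By (i), on $G_{s-1}$ the sensor position at time $(s-1)/10$ depends only on $\xi_{2s-1}$. This position is at distance at least $1/6$ from one of the two sets $Z_n$. Hence we can choose $n\in\{2s-1,2s\}$, depending only on $\xi_{2s-1}$, so that on $G_{s-1}$ the sensor avoids $Z_n$ during $[(s-1)/10,s/10]$.

Condition on $\xi_n$, and let $\Omega$ be the set of staircases with this $\xi_n$ that lie in $G_{s-1}\setminus G_s$. Each of them has $(s-1)/10<\beta_n\le s/10$. If $\Omega$ is nonempty, choose $\omega_1,\omega_2,\dots\in\Omega$ so that every $\omega\in\Omega$ satisfies $\beta_n(\omega)\le\beta_n(\omega_l)$ for all large $l$. By (i), for all large $l$ the set $W_n(\omega)$ meets the arc traced under $\omega_l$ during $[(s-1)/10,s/10]$. Observation (ii) applies to each of these fixed arcs, and Fatou's lemma gives (14).

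Put $T=(M-1)/20$. Summing (14) gives $\mathbb P(\beta_M\le T)\le CM^2\delta\le1/4$ if $c_1$ is small. On $\{\beta_M>T\}$, the point $r_s(T)$ depends only on $\xi_M$ by (i). The coordinate $x_M$ of the source is independent of $\xi_M$ and uniform on an interval of length $1/5$. Therefore

$$\mathbb P\big(\beta_M>T,\ |r_s(T)-r^*|\le\tfrac1{40}\big)\le\tfrac14.$$

Thus $\mathbb P(T_\varepsilon\ge T)\ge1/2$ for every seed. By Fubini's theorem, some fixed staircase gives $\mathbb E\,T_\varepsilon\ge T/2$, where the expectation is over the seed.

By Proposition 4, all these fields have condition number at most $CM^6$. We can therefore take $M$ of order $\kappa^{1/6}$. ∎

Restoring the units completes the proof of Theorem 1.

**Remark 2.** The lower bounds require only that the sensor settle within a fixed fraction of $D$ from the source. They therefore also cover schemes that keep moving in a small attractor, such as those of [1], [6]. They are worst-case statements, and they do not imply that existing stochastic schemes attain the randomized rate.

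## VI. Conclusion

For the ideal kinematic vehicle of [6] and the class $\mathcal F(\kappa,D)$, we have found the optimal exponent of $\kappa$ in the source seeking time. It is $0$ in the plane, $1/4$ for deterministic controllers in 3-D, and $1/6$ for randomized controllers in 3-D. These exponents are attained with a full stop and without position measurement. Measuring the position or the gradient cannot improve them. The planar and deterministic bounds match up to constants. The randomized bounds differ by a factor $(\log2\kappa)^{2/3}$, and we do not know whether a logarithmic factor is necessary.

## Appendix A: The Number of Marked Cells

We prove (11) by a discrete form of the energy argument for projections of sets; see [18].

Condition on the $m$ chords, which determine $h$ and the marked cells, and suppose $X\ge1$. Every marked cell is bright, so it has a vertex $q$ with $f(q)>h+L\delta^2/2$. Take a unit vector $e$ with $\nabla f(q)=|\nabla f(q)|e$. On the ball of radius $\delta/2$ centered at $q+\delta e/2$, (4) gives

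$$f\ge f(q)-L\delta^2/2>h.$$

Since $h\ge f(r_0)$, this ball lies in $Q_0$. Denote the centers of these balls by $(w_i,z_i)$, $1\le i\le X$, and their mutual distances by $d_{ij}$.

Draw one further independent chord $(u,b)$, and let

$$A_i=\{|u+z_ib-w_i|\le\delta/2\}.$$

For each $b$, the values of $u$ in $A_i$ form a disc contained in $[-a,2a]^2$. Hence

$$\mathbb P(A_i\mid b)=\rho:=\frac\pi{36N^2}.$$

The event $A_i\cap A_j$ requires $|(z_i-z_j)b-(w_i-w_j)|\le\delta$. If $d_{ij}\ge2\delta$, this forces $|z_i-z_j|\ge d_{ij}/5$, because $|b|\le\sqrt2$. It then confines $b$ to a disc of radius $5\delta/d_{ij}$. In all cases,

$$\mathbb P(A_i\cap A_j)\le C\rho\min\{1,\delta^2/d_{ij}^2\}.$$

Fix $i$ and an integer $l\ge0$. The marked cells with $d_{ij}\le2^l\delta$ lie in a bounded number of dyadic cubes of side $\min\{2^l,N\}\delta$. By (10), there are at most $C4^l$ such cells. Summing over dyadic distances gives $\sum_j\mathbb P(A_i\cap A_j)\le C\rho\log2N$. The Cauchy–Schwarz inequality yields

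$$\mathbb P\Big(\bigcup_iA_i\Big)\ge\frac{(X\rho)^2}{\sum_{i,j}\mathbb P(A_i\cap A_j)}\ge\frac{cX}{N^2\log2N}.$$

On $\bigcup_iA_i$, the maximum of $f$ on the extra chord strictly exceeds its maximum on each of the first $m$ chords. By symmetry, this has unconditional probability at most $1/(m+1)$. Taking expectations proves (11). ∎

## Appendix B: Proof of Proposition 4

*Geometry of the ridge.* By (12), every edge has length at least $20\delta$. Nonadjacent edges are at least $20\delta$ apart. Indeed, if a vertical edge lies between them, it separates their heights. Otherwise they are separated in $x$ or $y$ by (12).

Each corner turns by an angle between $\pi/3$ and $\pi/2$, so its rounding stays within $2\delta$ of it. Near any point of the tube $\{\varphi>0\}$, the distance to $\Gamma$ is therefore the distance to two half-lines joined by an arc of radius $2\delta$. In the tube, the nearest-point map $\Pi$ is pieced together continuously from projections onto lines and circles. It is locally $2$-Lipschitz, and

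$$\nabla\varphi=-4\delta^{-2}\sqrt\varphi\,(r-\Pi(r)).$$

It follows that $\nabla\varphi$ is globally $C\delta^{-2}$-Lipschitz and that

$$\sqrt{\varphi(1-\varphi)}\le|\nabla\varphi|\le4/\delta. \tag{15}$$

Moreover, $\nabla\varphi$ is orthogonal to the unit tangent of $\Gamma$ at $\Pi(r)$. The vertical component of this tangent is at least $\sigma/2$. This is clear on the edges. On an arc, the tangent is a nonnegative combination of two unit edge directions whose coefficients sum to at least one.

*The background.* We have

$$\nabla U=\operatorname{sgn}(z)\Psi'(|z|)e_z+\Psi'(d)\nu,$$

where $\nu=\nabla d$ outside the cone and the last term vanishes in the cone. Both terms have the form $q+q/\max\{\delta,|q|\}$, where $q$ is $r$ minus its projection onto a convex set. Thus $\nabla U$ is $C/\delta$-Lipschitz. Since $0\le H\le35$ and $H'$ is bounded and Lipschitz, (4) holds with $L=C\delta^{-2}$.

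The horizontal part of $\nu$ is a nonnegative multiple of $w$. Its vertical component is negative, and equals $-1/\sqrt2$ when $z>0$. The angle between the two terms of $\nabla U$ is therefore at most $3\pi/4$. Also $d\ge(|w|-z)/\sqrt2$, so $\max\{|z|,d\}\ge|r|/4$. Consequently $U\ge|r|^2/32$ everywhere, and

$$|\nabla U|\ge c(1+|r|)\qquad\text{for }|r|\ge\delta/4. \tag{16}$$

Since $f(0)>0$ and $f\le35-|r|^2/32$, condition (6) holds with $D=34$, and $f$ attains its maximum.

*The gradient inequality.* Let $f^\circ=f(w_M,4)$. We show that

$$f^\circ-f\le C\sigma^{-2}|\nabla f|^2, \tag{17}$$

and that $\nabla f\ne0$ away from $(w_M,4)$. Since $f^\circ-f\le35+U\le C(1+|r|)^2$, both claims hold wherever

$$|\nabla f|\ge c\sigma(1+|r|). \tag{18}$$

*Case 1: $\varphi=0$.* Then $\nabla f=-\nabla U$, and $|r|\ge\delta$ because $0\in\Gamma$. So (16) gives (18).

*Case 2: $\varphi>0$ and $z\le1$.* Here the tube is the cylinder $|w|<\delta$, and

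$$\partial_zf\ge H'\varphi-\operatorname{sgn}(z)\Psi'(|z|).$$

This is at least $1+|z|$ if $z\le-1$. It is at least $1$ if $|z|\le1$ and $\varphi\ge3/5$.

It remains to treat $|z|\le1$ and $\varphi<3/5$. Then $|w|\ge\delta/4$ and $H\ge5/2$. The horizontal parts of $-\nabla U$ and $\nabla\varphi$ are both nonpositive multiples of $w$. By (15), $|\nabla f|\ge H|\nabla\varphi|\ge\varphi$. Hence

$$|\nabla U|\le|\nabla f|+H|\nabla\varphi|+5\varphi\le7|\nabla f|,$$

and (16) again gives (18).

*Case 3: $\varphi>0$ and $z\ge1$.* This part of the tube lies in the cone, so

$$\nabla f=Ae_z+H\nabla\varphi,\qquad A=H'\varphi-z-1.$$

Taking the inner product with the tangent of $\Gamma$ gives $|A|\le2|\nabla f|/\sigma$. Since $H\ge1$,

$$|A|+|\nabla\varphi|\le5|\nabla f|/\sigma. \tag{19}$$

If $z\ge5$, then $|A|\ge z-4\ge z/5$. If $z\le5$ and $\varphi\le1/5$, then $|A|\ge1$. Since $|w|\le2$, (18) follows in both situations.

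Finally, let $1\le z\le5$ and $\varphi>1/5$. On this interval $(H-\Psi)'=4-z$, so

$$f^\circ-f=\tfrac12(z-4)^2+H(1-\varphi),\qquad A=4-z-5(1-\varphi).$$

By (15), $1-\varphi\le5|\nabla\varphi|^2$. Thus

$$(z-4)^2+(1-\varphi)\le C(|A|+|\nabla\varphi|)^2.$$

With (19), this proves (17). It also shows that $\nabla f=0$ forces $z=4$ and $\varphi=1$, that is, $r=(w_M,4)$.

Hence $(w_M,4)$ is the unique maximizer, and (17) is (5) with $\mu=c\sigma^2$. This gives $L/\mu\le C\delta^{-2}\sigma^{-2}$. ∎
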